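# Wall-Restricted Sensor Placement for Sound Field Estimation: Billiard Ladder Networks and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of keeping microphones near the walls of a room is determined at high frequency. The field is the isotropic Gaussian process with the Bessel kernel, the room is a convex polytope, and the candidate region is a layer along the walls that is at most a quarter wavelength thick. We prove that the optimal mean squared error of the convex relaxation converges to an optimized mean resistance of ladder networks built along billiard trajectories, and that two layers of sensors are asymptotically optimal. Actual placements approach this value once the number of sensors is large compared with that of a half-wavelength grid. If $s$ is the normalized sensor budget and $\tau$ is the thickness times the wave number, the limiting error is of order $[(1+s)(1+s\tau^2)]^{-1/2}$. Thus, for sensors exactly on the walls, it decays only as the inverse square root of the budget, whereas a quarter-wavelength layer restores the unrestricted rate. For rectangular rooms, rational polygons, and ergodic rooms, the sharp constant and an optimal sensor density are obtained for large budgets and thin layers. Neither depends on the estimation region.**

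***Index Terms*—Sensor placement, sound field estimation, Gaussian process, billiards, effective resistance, double-layer array.**

## I. Introduction

Estimating the sound field inside a room from microphone signals is a basic task in spatial audio and noise control. The interior is usually occupied, so the microphones have to stay near the walls. This situation is the motivating example of Nishida *et al.* [1], who formulated sensor placement for Gaussian processes (GPs) with separate candidate and estimation regions.

Their algorithms select sensors from a given candidate region. In this paper, we ask how much accuracy is lost by the restriction itself, and how thick the candidate region must be for the loss to disappear.

A count of degrees of freedom suggests that little is lost. At wave number $k$, the field in a $d$-dimensional room has of the order of $k^{d-1}$ significant components, and so does its trace on the walls. We show that this count is misleading. A sensor on a wall measures only the sum of a ray and its mirror reflection. The measurements therefore couple the rays along an entire billiard trajectory, and the estimation error is governed by this coupling.

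### A. Prior Work

Placement methods for GPs are mostly based on greedy selection [2] or convex relaxation [3]. In [1], both were developed for restricted candidate regions and applied with the diffuse-field kernel [4], [5]. Their guarantees compare an algorithm with the optimum of a given instance, and do not describe how that optimum depends on the region or the number of sensors. Optimized positions for sound field reconstruction were also studied in [6]. The posterior error on a finite ring of sensors with missing channels was analyzed in [7].

It is well known that an array on a closed surface fails at the Dirichlet eigenfrequencies of the enclosed region. For spheres, the remedies include two concentric layers [8], a shell [9], and a few interior microphones [10]. The closest theoretical result is that of Chardon, Cohen, and Daudet [11]. For a disc or a ball at a fixed frequency, they proved that least-squares reconstruction is stable with nearly as few samples as unknowns when a fixed fraction of the samples, strictly between 0 and 1, lies on the boundary. They point out that their bound gives no control in the interior when all the samples lie on the boundary. To our knowledge, no matching upper and lower bounds on the optimal error were known for that case or for thin layers.

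Several of our tools have been used elsewhere. The X-ray transform describes the high-frequency behavior of quadratic forms of plane-wave superpositions with a volume weight; see [12] and the work of Birman and Yafaev discussed there. For weights on a hypersurface, an additional reflected term appears, as in [13], and billiard dynamics governs the resonances of thin barriers [14]. Our test fields are built by the method of images [15]. The interpretation of an error variance as a resistance is known for relative measurements on graphs [16]. We also use Thomson's principle [17] and the duality argument of optimal design theory [18].

### B. Our Contributions

For convex polytopes and the diffuse-field prior, we obtain the following results in the high-frequency limit.

- We identify the optimal relaxed error for layers up to a quarter wavelength thick and prove that a double layer attains it. The lower bound covers all placements, including those tuned to the wavelength. We also bound the gap between the relaxation and actual placements when the budget exceeds two half-wavelength grids.
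- We determine the order of this error uniformly in the budget and the thickness. At a fixed noise level, a small error $\varepsilon$ requires of the order of $k^{d-1}\varepsilon^{-2}$ sensors on the walls, compared with $k^{d-1}\varepsilon^{-1}$ unrestricted sensors. A vanishing fraction of interior sensors does not remove the loss.
- Under an equidistribution condition on the billiard, we find the sharp constant and an optimal density for large budgets and thin layers.

The problem is stated in Section II. The limiting cost function is derived in Section III, and its scaling laws are given in Section IV. Specific rooms are treated in Section V.

### C. Notations

The unit sphere of $\mathbb R^d$, $d\ge2$, is $\mathbb S$, and $\sigma$ is its uniform probability measure. The imaginary unit is $\mathrm j$. The volume or area of a set is denoted by $|\cdot|$. For an isometry $g$, its linear part is $O_g$. For a sequence, $\Delta a_n=a_n-a_{n-1}$. The letter $C$ denotes positive constants that depend only on the room and the estimation region.

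## II. Problem Statement

### A. Field Estimation and Estimation Error

The room $\Omega\subset\mathbb R^d$ is a bounded open convex polytope. Its walls are the closed facets $F_i$, with outward unit normals $\nu_i$ and mirror reflections $r_i$. The estimation region $\mathcal E\subset\Omega$ is any measurable set of positive volume.

The field is a zero-mean complex GP with the kernel

$$\kappa(y,x)=\int_{\mathbb S}e^{\mathrm jk\xi\cdot(y-x)}\,d\sigma(\xi),\tag{1}$$

which is $J_0(k\|y-x\|)$ for $d=2$ and $j_0(k\|y-x\|)$ for $d=3$. As in [1], the walls restrict the sensors but impose no boundary condition on the prior. The reproducing kernel Hilbert space consists of the functions $v(y)=\int h(\eta)e^{\mathrm jk\eta\cdot y}d\sigma(\eta)$, with $\|v\|=\|h\|_{L^2(\sigma)}$. We call $h$ the spectrum of $v$ and write $\kappa_x=\kappa(\cdot,x)$.

Each of $K$ sensors observes the field with independent complex Gaussian noise of variance $\lambda$. Put $D_k=|\mathbb S|(k/2\pi)^{d-1}$. A placement is represented by the measure $\mu$ that has mass $1/(\lambda D_k)$ at each sensor. Define $T$ by $\langle Tv,v\rangle=D_k\int|v|^2d\mu$. By the matrix inversion lemma, the posterior variance at $x$ is

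$$P_\mu(x)=\langle(I+T)^{-1}\kappa_x,\kappa_x\rangle=\sup_v\Big\{2\operatorname{Re}v(x)-\|v\|^2-D_k\int|v|^2d\mu\Big\}.\tag{2}$$

The cost function is the mean squared error

$$J(\mu)=\frac1{|\mathcal E|}\int_{\mathcal E}P_\mu(x)\,dx.\tag{3}$$

### B. Candidate Region and Sensor Budget

The candidate region is

$$\mathcal C=\{y\in\overline\Omega:\operatorname{dist}(y,\partial\Omega)\le\tau/k\},\qquad 0\le\tau\le\pi/2 .$$

The case $\tau=0$ places the sensors exactly on the walls, and $\tau=\pi/2$ allows a quarter wavelength.

Let $V_k$ be the infimum of $J$ over placements of $K$ distinct sensors in $\mathcal C$. Let $V_k^{\rm rel}$ be the infimum over all nonnegative measures on $\mathcal C$ of mass $K/(\lambda D_k)$. This includes the fractional weights used in [1] for every discretization of $\mathcal C$. We fix $\lambda$ and $\tau$ and let $k\to\infty$ with

$$\frac{K}{\lambda D_k|\partial\Omega|}\to s\in(0,\infty).\tag{4}$$

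We call $s$ the budget.

## III. Limiting Cost Function for Sensor Placement

### A. Ladder Network Along a Billiard Trajectory

A state $z=(x,\xi)\in\Omega\times\mathbb S$ determines a billiard trajectory with bounce points $q_n$, $n\in\mathbb Z$. Chord $n$ joins $q_n$ to $q_{n+1}$, and chord 0 contains $x$. Let $c_n\in(0,1]$ be the cosine of the angle of incidence at $q_n$. We write

$$\operatorname{avg}\varphi=\frac1{|\mathcal E|}\int_{\mathcal E}\int_{\mathbb S}\varphi(x,\xi)\,d\sigma(\xi)\,dx .$$

We use the following standard facts [19]. Almost every trajectory bounces only in the relative interiors of walls. When a chord is described by its initial point $q$ and direction $\xi$, the shift to the next chord preserves the finite measure $dm=c\,dq\,d\sigma$. Also, $dx\,d\sigma=dm\,dl$, where $l$ is arc length along the chord. Hence, for every integrable density $\rho\ge0$ on $\partial\Omega$ and every $n$,

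$$\operatorname{avg}\frac{\rho(q_n)}{c_n}\le\frac{\operatorname{diam}\Omega}{2|\mathcal E|}\int_{\partial\Omega}\rho\,dq.\tag{5}$$

For a finitely supported real sequence $a$, define

$$Q_\rho(a)=\sum_na_n^2+\sum_n\frac{\rho(q_n)}{c_n}\big(a_{n-1}^2+a_n^2-2\cos(\tau c_n)\,a_{n-1}a_n\big),\tag{6}$$

$$R_\rho(z)=\sup_a\{2a_0-Q_\rho(a)\}=\sup_{a\ne0}\frac{a_0^2}{Q_\rho(a)}\le1.\tag{7}$$

This is the resistance from node 0 to ground in a ladder network with one node for each chord. Every node is grounded through a unit conductance, which represents the prior. For $\tau=0$, nodes $n-1$ and $n$ are joined by the conductance $\rho(q_n)/c_n$. For $\tau>0$, this conductance is multiplied by $\cos(\tau c_n)$, and the remainder is added as a leak to ground at both nodes.

The limiting cost function is

$$\Phi(s,\tau)=\inf\Big\{\operatorname{avg}R_\rho:\ \rho\ge0,\ \int_{\partial\Omega}\rho\,dq\le s|\partial\Omega|\Big\}.\tag{8}$$

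### B. High-Frequency Limit

**Theorem 1:** Let $0\le\tau\le\pi/2$, and let $k\to\infty$ as in (4). Then

$$\lim V_k^{\rm rel}=\Phi(s,\tau).\tag{9}$$

If $s>s_0:=2^d/(\lambda|\mathbb S|)$, then

$$\Phi(s,\tau)\le\liminf V_k\le\limsup V_k\le\Phi(s-s_0,\tau)\le\frac{s}{s-s_0}\,\Phi(s,\tau).\tag{10}$$

In both cases, the upper bounds are approached by designs supported on two layers, at depths $0$ and $\tau/k$.

*Proof:* See Appendices A–C. □

The budget $s_0$ corresponds to $K_0=2(k/\pi)^{d-1}|\partial\Omega|$ sensors, that is, two half-wavelength grids. The asymptotic integrality gap is therefore at most $K/(K-K_0)$, whatever the noise level. Theorem 1 also shows that, in the relaxed problem, neither intermediate depths nor wavelength-scale patterns improve on a double layer.

## IV. Scaling Laws

### A. Order of the Optimal Error

**Theorem 2:** For all $s>0$ and $0\le\tau\le\pi/2$,

$$\frac{C^{-1}}{\sqrt{(1+s)(1+s\tau^2)}}\le\Phi(s,\tau)\le\frac{C}{\sqrt{(1+s)(1+s\tau^2)}}.\tag{11}$$

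The upper bound is achieved by the constant density. Moreover, suppose that a fraction at most $f\in[0,1]$ of the sensors may be placed anywhere in $\overline\Omega$, with the rest in $\mathcal C$. Then every sequence of placements satisfying (4) has

$$\liminf J\ge\frac{C^{-1}}{\sqrt{(1+s)\big(1+s(\tau^2+f)\big)}}.\tag{12}$$

*Proof:* See Appendix D. □

For large $s$, the error on the walls is of order $s^{-1/2}$. By (12) with $f=1$, no placement in the room has an error of smaller order than $s^{-1}$, and a quarter-wavelength layer achieves this order. A layer begins to help when its thickness reaches about $1/(k\sqrt s)$. In the same way, interior sensors cannot change the order while $f\le1/s$.

The square root has a simple explanation. A wave that follows $L$ consecutive chords, with alternating signs and a slowly varying amplitude of order one, nearly cancels at every bounce. Its squared norm is of order $L$, whereas the sensors register an energy of order $s/L$. The two terms balance at $L=\sqrt s$.

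### B. Sharp Constant and Optimal Density

We now impose the following condition.

**(U)** Every measurable function on $\Omega\times\mathbb S$ that is constant along billiard trajectories agrees almost everywhere with a function of $\xi$ alone.

Ergodic billiards satisfy (U). So do rectangular boxes in every dimension, since they unfold to linear flows on a torus. Convex polygons whose angles are rational multiples of $\pi$ also satisfy it, because their billiard flow is uniquely ergodic on the invariant surface of almost every direction [20].

Let $G$ be the closure of the group generated by the $O_{r_i}$, with Haar probability measure $dO$. Define

$$\beta_i(\xi)=\frac{|F_i|}{|\partial\Omega|}\int_G(O\xi\cdot\nu_i)^2dO,\qquad \beta_0(\xi)=\sum_i\frac{|F_i|}{|\partial\Omega|}\int_G|O\xi\cdot\nu_i|\,dO,$$

where $i$ always ranges over the walls. Put

$$\Psi(s,\tau)=\min_w\ \frac12\int_{\mathbb S}\left(\frac{\sum_i\beta_i/w_i}{s\,\big(\beta_0+s\tau^2\sum_i\beta_iw_i\big)}\right)^{1/2}d\sigma,\tag{13}$$

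where $w_i>0$ and $\sum_i|F_i|w_i=|\partial\Omega|$. The integrand is log-convex in $w$, so this is a convex problem with one variable for each wall.

**Theorem 3:** Suppose that (U) holds. If $s\to\infty$ and $\tau\to0$ in any manner, including $\tau=0$, then $\Phi(s,\tau)/\Psi(s,\tau)\to1$. If $w$ minimizes (13) and $\rho=sw_i$ on $F_i$, then also $\operatorname{avg}R_\rho/\Phi(s,\tau)\to1$.

*Proof:* See Appendix E. □

The estimation region does not appear in (13). In this regime, therefore, nothing is gained to leading order by concentrating wall sensors near the region of interest.

## V. Application to Specific Rooms

### A. Rooms With a Uniform Optimal Density

Suppose that (U) holds and that $G$ acts irreducibly on $\mathbb R^d$. Schur's lemma gives $\beta_i=|F_i|/(d|\partial\Omega|)$. Then $\sum\beta_iw_i=1/d$ and $\sum\beta_i/w_i\ge1/d$, with equality only for $w\equiv1$. The uniform density thus solves (13), and

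$$\Psi(s,\tau)=\frac12\int_{\mathbb S}\frac{d\sigma}{\sqrt{s\,(d\cdot\beta_0+s\tau^2)}}.\tag{14}$$

In the plane, $G$ is reducible only for rectangles. Hence (14) covers all other rational convex polygons. It also covers ergodic convex polygons, for which $\beta_0=2/\pi$. For these, the optimal error on the walls is asymptotic to $\sqrt\pi/(4\sqrt s)$, regardless of the shape.

### B. Rectangular Rooms

For a box, $G$ consists of the sign changes of the coordinates. Let $\phi_j$ be the fraction of $|\partial\Omega|$ occupied by the two walls normal to axis $j$. These walls together contribute $\phi_j\xi_j^2$ to $\sum\beta_i$, and $\beta_0=\sum\phi_j|\xi_j|$. For a cube, symmetry and convexity give $w\equiv1$, and

$$\Psi(s,\tau)=\frac12\int_{\mathbb S}\frac{d\sigma}{\sqrt{s\,(\|\xi\|_1+s\tau^2)}}.\tag{15}$$

For $d=3$ and $\tau=0$, this is approximately $0.41/\sqrt s$.

For a rectangle with $\phi_1>\phi_2$ and $\tau=0$, the uniform density is not optimal. At $w\equiv1$, the gain per unit budget on pair $j$ is proportional to

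$$\int\xi_j^2\big[\beta_0\cdot(\phi_1\xi_1^2+\phi_2\xi_2^2)\big]^{-1/2}d\sigma .$$

Exchanging $\xi_1$ and $\xi_2$ shows that this is larger for $j=2$. By convexity, the shorter walls receive the higher density.

## VI. Conclusion

For diffuse fields in convex polytopes, we determined the high-frequency cost of restricting sensors to a thin layer along the walls. The optimal relaxed error is a mean ladder resistance, and a double layer attains it. It follows a square-root law on the walls and recovers the unrestricted order at a quarter wavelength.

All the results take $k\to\infty$ first, and we do not give a convergence rate in $k$. For actual placements with $s\le s_0$, only the lower bounds are proved. Curved walls, the entropy criterion, and the sharp constant without (U) remain open.

## Appendix A
## Properties of the Ladder and Construction of Test Fields

### A. The Ladder

For a Hermitian operator $A\succeq I$ and vectors $a,e$, expansion around $a$ gives

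$$\sup_h\{2\operatorname{Re}\langle h,e\rangle-\langle Ah,h\rangle\}\le2\operatorname{Re}\langle a,e\rangle-\langle Aa,a\rangle+\|Aa-e\|^2.\tag{16}$$

Given complex numbers $m_n$ with $|m_n|\le1$, define a tridiagonal matrix $A$ by

$$\langle Aa,a\rangle=\sum_n|a_n|^2+\sum_n\frac{\rho(q_n)}{c_n}\Big(|a_{n-1}|^2+|a_n|^2-2\operatorname{Re}(m_n\overline{a_{n-1}}a_n)\Big).\tag{17}$$

Multiplying the $a_n$, $n\neq0$, by suitable phases replaces every $m_n$ by $|m_n|$. Let $e_0$ be the unit sequence at 0, and let $U(a)$ be the right side of (16) for $e=e_0$.

**Lemma 1:** Let $\rho$ be integrable and $|m_n|=\cos(\tau c_n)$. For almost every $z$, $R_\rho=\inf U(a)$ over finitely supported $a$.

*Proof:* The inequality $R_\rho\le U(a)$ is (16). For the converse, maximize $2\operatorname{Re}a_0-\langle Aa,a\rangle$ over sequences supported in $[-N,N]$. The maximizers have norm at most 1. A pointwise limit point $\alpha$ as $N\to\infty$ therefore lies in $\ell^2$ and solves $A\alpha=e_0$ entrywise.

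By Poincaré recurrence, $\rho(q_n)/c_n$ is bounded along sequences $n\to+\infty$ and $n\to-\infty$. Truncate $\alpha$ at two such bounces to obtain $a$. Since $\alpha_n\to0$, the residual $\|Aa-e_0\|$ can be made arbitrarily small. Finally, $U(a)\le R_\rho+\|Aa-e_0\|^2$. □

As an infimum of continuous functions, $R_\rho$ is upper semicontinuous in the values $\rho(q_n)$. Fatou's lemma then gives

$$\rho'\to\rho\ \text{a.e.}\quad\Longrightarrow\quad\limsup\operatorname{avg}R_{\rho'}\le\operatorname{avg}R_\rho\tag{18}$$

along sequences. Also, $Q_{t\rho}\ge tQ_\rho$ for $0<t\le1$. Thus $R_{t\rho}\le R_\rho/t$, which proves the last inequality in (10).

### B. Test Fields

Let $\mathcal G_N$ be the set of states for which $q_{-N},\dots,q_{N+1}$ lie in relative interiors of walls. It is open and has full measure, and the sequence of these walls is locally constant on it.

Let $\Gamma$ be the countable group generated by the $r_i$. Define $g_n(z)\in\Gamma$ by $g_0=\mathrm{id}$ and $g_n=g_{n-1}r_i$ when $q_n\in F_i$. The map $g_n$ unfolds chord $n$ onto the line $x+\mathbb R\xi$. Convexity gives the following fact.

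**(F)** The line $x+\mathbb R\xi$ meets $g_n\overline\Omega$ exactly in the image of chord $n$. These images are consecutive segments of the line and share only their endpoints. In particular, the $g_n(z)$ are distinct.

A *test family* consists of functions $a_n\in C_c^\infty(\mathcal G_N)$ for $|n|\le N$, with $a_n=0$ otherwise. Put $b_g(z)=(-1)^na_n(z)$ if $g=g_n(z)$ for some $|n|\le N$, and $b_g(z)=0$ otherwise. The $b_g$ are smooth, and only finitely many are nonzero. Define

$$B_g[b](y)=\int b(\xi)e^{\mathrm jk\xi\cdot(gy-x)}d\sigma(\xi),\qquad v_x=\sum_gB_g[b_g(x,\cdot)].\tag{19}$$

The spectrum of $B_g[b]$ is $b(O_g\eta)e^{-\mathrm jk\eta\cdot g^{-1}x}$, and $\kappa_x=B_{\rm id}[1]$.

Call $x$ *generic* if no element of $\Gamma$ other than the identity fixes it. Almost every $x$ is generic. The Fourier transform of a function in $L^1(\sigma)$ vanishes at infinity. Hence, for generic $x$ and $g\ne g'$,

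$$\langle B_g[b],B_{g'}[b']\rangle\to0,\qquad \langle B_g[b],B_g[b']\rangle=\int b\,\overline{b'}\,d\sigma.\tag{20}$$

In particular, $v_x(x)\to\int a_0\,d\sigma$ and $\|v_x\|^2\to\int\sum|a_n|^2d\sigma$. Both quantities are bounded uniformly in $x$ and $k$.

## Appendix B
## Proof of the Lower Bounds in Theorem 1

For a test family, define the mean intensity $I_k(y)=D_k\int|v_x(y)|^2dx$.

**Lemma 2:** Uniformly in $q\in F_i$ and $t\in[0,\tau]$, $I_k(q-t\nu_i/k)$ converges to the continuous function

$$\mathcal I_i(q,t)=\frac12\sum_g\iint\Big|b_ge^{-\mathrm jt\xi\cdot O_g\nu_i}+b_{gr_i}e^{\mathrm jt\xi\cdot O_g\nu_i}\Big|^2(gq+l\xi,\xi)\,dl\,d\sigma(\xi).\tag{21}$$

Moreover,

$$\limsup_k\ \sup_{y\in\overline\Omega}I_k(y)\le2\operatorname{diam}\Omega\sum_n\|a_n\|_\infty^2.\tag{22}$$

*Proof:* Expand $|v_x(y)|^2$. In the $(g,g')$ term, the phase is $k$ times

$$\xi\cdot(gy-x)-\eta\cdot(g'y-x)=\xi\cdot(gy-g'y)+(\eta-\xi)\cdot(x-g'y).$$

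The function

$$H(\zeta;\xi,\eta)=\int b_g(x,\xi)\overline{b_{g'}(x,\eta)}\,e^{\mathrm j\zeta\cdot(x-g'y)}dx$$

is $O((1+\|\zeta\|)^{-2d})$ and is uniformly continuous in all its variables, for bounded $y$. Substitute $\zeta=k(\eta-\xi)$. Then $D_k\,d\sigma(\eta)$ becomes $(2\pi)^{1-d}$ times the area element of the sphere $k(\mathbb S-\xi)$. This sphere converges locally to the plane $\xi^\perp$, and its area within any ball of radius $r$ is $O(r^{d-1})$. Therefore, uniformly in $\xi$ and bounded $y$,

$$D_k\int H(k(\eta-\xi);\xi,\eta)\,d\sigma(\eta)\to(2\pi)^{1-d}\int_{\xi^\perp}H(\zeta;\xi,\xi)\,d\zeta=X_{g,g'}(g'y,\xi).$$

Here $X_{g,g'}(p,\xi)=\int(b_g\overline{b_{g'}})(p+l\xi,\xi)\,dl$, and the equality is Fourier inversion. We obtain

$$I_k(y)=\sum_{g,g'}\int e^{\mathrm jk\xi\cdot(gy-g'y)}X_{g,g'}(g'y,\xi)\,d\sigma(\xi)+o(1).\tag{23}$$

By compactness, it suffices to evaluate (23) along sequences $y_k\to y\in\overline\Omega$. Terms with $gy\ne g'y$ tend to zero, again by decay of the Fourier transform.

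Suppose that $gy=g'y$ and $X_{g,g'}(gy,\xi)\neq0$. Then, for some state $z$, we have $g=g_n(z)$ and $g'=g_{n'}(z)$, and $gy$ lies on both unfolded chords. By (F), either $g'=g$, or $y$ is their common bounce point. In the latter case, $y$ lies in the relative interior of a wall $F_i$ and $g'=gr_i$.

For $y_k=q_k-t_k\nu_i/k$ with $q_k\in F_i$, we have $k(gy_k-gr_iy_k)=-2t_kO_g\nu_i$. The surviving terms thus converge to (21).

For a general sequence, the inequality $|bb'|\le(|b|^2+|b'|^2)/2$ bounds the upper limit by $2\sum_g\int X_{g,g}(gy,\xi)d\sigma$. This expression is continuous in $y$, so assume $y\in\Omega$. Substitute $\xi=O_g\eta$. If $z=(gy+l\xi,\xi)$ and $g=g_n(z)$, then $z$ is the state at time $l$ of the trajectory through $(y,\eta)$, and it lies on chord $-n$ of that trajectory. For given $\eta$ and $n$, this determines $g$ and confines $l$ to an interval of length at most $\operatorname{diam}\Omega$. This proves (22). □

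The next lemma also allows sensors outside $\mathcal C$, as required for Theorem 2.

**Lemma 3:** Let $\mu_k=\mu_k'+\mu_k''$, where $\mu_k'$ is supported in $\mathcal C$ and $\mu_k''$ in $\overline\Omega$. Suppose that the upper limits of their masses are at most $s|\partial\Omega|$ and $fs|\partial\Omega|$, respectively. Then there is a density $\rho$, feasible in (8), such that

$$\liminf J(\mu_k)\ge\operatorname{avg}\{2\alpha_0-Q_\rho(\alpha)\}-Cfs\sum_n\|\alpha_n\|_\infty^2\tag{24}$$

for every $N$ and all bounded measurable functions $\alpha_n(z)\ge0$ with $\alpha_n=0$ for $|n|>N$.

*Proof:* Pass to a subsequence that realizes the lower limit. Every point of $\mathcal C$ has the form $q-t\nu_i/k$ with $q\in F_i$ and $t\in[0,\tau]$. Thus $\mu_k'$ lifts to the disjoint union of the compact sets $F_i\times[0,\tau]$, and we may assume that the lifts converge weakly to a measure $\bar\mu$. Write

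$$\bar\mu=\rho(q)\,dq\,\varpi_q(dt)+\bar\mu_{\rm sing}.$$

Here each $\varpi_q$ is a probability measure, and $\bar\mu_{\rm sing}$ is concentrated over a set of zero area in $\partial\Omega$. The density $\rho$ is feasible in (8).

Insert $v_x$ into (2), integrate over $\mathcal E$, and extend the $x$-integral of the last term to $\mathbb R^d$. By (20) and Lemma 2,

$$\liminf J(\mu_k)\ge\operatorname{avg}\Big\{2\operatorname{Re}a_0-\sum|a_n|^2\Big\}-\frac1{|\mathcal E|}\int\mathcal I\,d\bar\mu-Cfs\sum\|a_n\|_\infty^2,\tag{25}$$

where $\mathcal I=\mathcal I_i$ on the $i$th component.

*Absolutely continuous part.* In (21), substitute $x=gq+l\xi$, so that $dx=|\xi\cdot O_g\nu_i|\,dq\,dl$. By (F), a nonzero term at $z$ has $q=q_n$ and $\{g,gr_i\}=\{g_{n-1},g_n\}$ for some $n$. Each such pair occurs twice, and $\xi\cdot O_{g_{n-1}}\nu_i=c_n$. This part of $\int\mathcal I\,d\bar\mu$ is therefore

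$$\int_{\Omega\times\mathbb S}\sum_n\frac{\rho(q_n)}{c_n}\int\big|a_{n-1}e^{-\mathrm jtc_n}-a_ne^{\mathrm jtc_n}\big|^2\varpi_{q_n}(dt)\,dx\,d\sigma.\tag{26}$$

The integrand is the second sum in (17), with $m_n=\int e^{2\mathrm jtc_n}\varpi_{q_n}(dt)$. Its coefficients are integrable, by (5) applied with $\Omega$ in place of $\mathcal E$.

*Singular part.* Choose a compact set $\mathcal N\subset\partial\Omega$ of zero area over which $\bar\mu_{\rm sing}$ has all but $\varepsilon$ of its mass. Let $\chi$ be smooth, with $0\le\chi\le1$ and $\chi=0$ on $\mathcal N$. Multiply the whole test family by $\prod_{n=-N}^{N+1}\chi(q_n)$.

The new function $\mathcal I$ is at most $\chi(q)^2$ times the old one. The singular part thus contributes at most $\varepsilon$ times the maximum of the old one. Let $\chi\to1$ off $\mathcal N$, and then let $\varepsilon\to0$. Almost every trajectory avoids $\mathcal N$. By dominated convergence, (25) holds for the original family with $\int\mathcal I\,d\bar\mu$ replaced by (26).

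*Choice of amplitudes.* The resulting inequality extends to bounded measurable families, by almost-everywhere approximation that does not increase the supremum norms. Since $\tau\le\pi/2$,

$$|m_n|\ge\int\cos\big((2t-\tau)c_n\big)\varpi_{q_n}(dt)\ge\cos(\tau c_n).\tag{27}$$

Take $a_n=0$ for $x\notin\mathcal E$. For $x\in\mathcal E$, take $|a_n|=\alpha_n$, with phases such that $a_0\ge0$ and $m_n\overline{a_{n-1}}a_n\ge0$. Then (27) gives (24). □

Now take $f=0$, and let $\alpha(z)$ maximize $2a_0-Q_\rho(a)$ over sequences supported in $[-N,N]$. This maximizer is measurable and has norm at most 1. It is nonnegative, because taking absolute values cannot decrease the strictly concave objective. Letting $N\to\infty$ in (24) gives

$$\liminf V_k\ge\liminf V_k^{\rm rel}\ge\Phi(s,\tau).$$

## Appendix C
## Proof of the Upper Bounds in Theorem 1

### A. Continuous Double Layers

Let $\rho$ be smooth and compactly supported in the relative interiors of the walls. Let $\mu_k$ place the density $\rho/2$ at depth 0 and the density $\rho/2$ at depth $\tau/k$. For large $k$, it is supported in $\mathcal C$. Let $A$ be the matrix (17) with $m_n=(1+e^{2\mathrm j\tau c_n})/2$, so that $|m_n|=\cos(\tau c_n)$.

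Fix a generic $x$ for which Lemma 1 holds at almost every $\xi$. We claim that, up to $o(1)$ in norm, $(I+T)v_x$ is the field (19) built from the amplitudes $Aa$. These have indices $|n|\le N+1$, for which $g_n$ is still defined on $\mathcal G_N$.

By linearity, consider one beam $B_g[b]$ that belongs to chord $n$, with the sequence of walls constant on the support of $b$. Let $T_{i,t}$ be the operator of a layer of density $\rho$ at depth $t/k$ from $F_i$.

Suppose first that chord $n$ does not meet $F_i$. By (F), $gy-x$ is not a multiple of $\xi$ for $y$ near $F_i$ and $\xi\in\operatorname{supp}b$. The phase in (19) is then nonstationary, and the beam is $O(k^{-M})$ on the layer for every $M$. Hence $\|T_{i,t}B_g[b]\|\to0$.

Suppose now that the chord meets $F_i$. Choose coordinates with $F_i\subset\{y_d=0\}$ and $\nu_i$ as the last basis vector. Primes denote the first $d-1$ coordinates. The spectrum of the beam is $h(\eta)e^{-\mathrm jk\eta\cdot p}$, where $p=g^{-1}x$ and $h$ is smooth with compact support in one open hemisphere. With $\hat\rho(\zeta)=\int_{F_i}\rho\,e^{-\mathrm j\zeta\cdot q}dq$, the spectrum of $T_{i,t}B_g[b]$ at $\omega$ is

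$$D_k\int\hat\rho\big(k(\omega'-\eta')\big)\,h(\eta)\,e^{\mathrm jt(\omega_d-\eta_d)}e^{-\mathrm jk\eta\cdot p}\,d\sigma(\eta).\tag{28}$$

Let $\tilde\omega$ be the point of that hemisphere with $\tilde\omega'=\omega'$. Substitute $\eta'=\omega'-\zeta/k$. Then $D_k\,d\sigma=(2\pi)^{1-d}d\zeta/|\eta_d|$, and

$$k(\tilde\omega-\eta)\cdot p\to\zeta\cdot q,\qquad q=p'-p_d\,\omega'/\tilde\omega_d.$$

The point $q$ is where the line $p+\mathbb R\tilde\omega$ meets the plane of the wall. By dominated convergence and Fourier inversion, (28) equals

$$e^{\mathrm jt(\omega_d-\tilde\omega_d)}e^{-\mathrm jk\tilde\omega\cdot p}\left(\frac{\rho(q)\,h(\tilde\omega)}{|\omega_d|}+o(1)\right).$$

The error is uniformly bounded, since $\hat\rho$ is integrable. It therefore tends to zero in $L^2(\sigma)$. Separating the two hemispheres gives

$$T_{i,t}B_g[b]=B_g\Big[\frac\rho c\,b\Big]+B_{gr_i}\Big[\frac\rho c\,e^{-2\mathrm jt\xi\cdot O_g\nu_i}\,b\Big]+o(1),\tag{29}$$

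where $\rho$ and $c$ are evaluated at the bounce. Averaging over $t\in\{0,\tau\}$, summing over the walls, and including the signs $(-1)^n$ proves the claim.

Apply (16) to $I+T$, $v_x$, and $\kappa_x$. By (20),

$$\limsup P_{\mu_k}(x)\le\int U(a(x,\xi))\,d\sigma(\xi).\tag{30}$$

The entries of $A$ that occur here are bounded on compact subsets of $\mathcal G_N$. Thus (30) extends to bounded measurable amplitudes with compact support in $\{\xi:(x,\xi)\in\mathcal G_N\}$.

By Lemma 1, we can select $a(\xi)$ measurably from a countable set of finitely supported sequences so that $U(a)\le R_\rho+\varepsilon$. For large $N$, there is a compact set of directions, of measure at least $1-\varepsilon$ and contained in this section of $\mathcal G_N$, on which $a$ is bounded and supported in $[-N,N]$. Put $a=0$ elsewhere, and note that $U(0)=1$. Letting $\varepsilon\to0$ and applying Fatou's lemma in $x$ gives

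$$\limsup J(\mu_k)\le\operatorname{avg}R_\rho.\tag{31}$$

Every density feasible in (8) is an almost-everywhere limit of such smooth densities with mean strictly below $s$. Unused mass can be added on the walls without increasing $J$. Hence (18) and (31) complete the proof of (9).

### B. Discrete Placements

By (18), it suffices to consider a density $\rho$ of mean strictly below $s-s_0$ that is constant on finitely many disjoint cubes and zero elsewhere. We take the closed cubes inside the relative interiors of the walls.

Over each cube, place on each of the two layers a cubic lattice with $\lambda D_k(\rho+s_0+\varepsilon)/2$ points per unit area. Offset the two lattices so that the points are distinct when $\tau=0$. For small $\varepsilon$ and large $k$, fewer than $K$ sensors are used, and the rest are added on the walls.

Since $\lambda D_ks_0/2=(k/\pi)^{d-1}$, each lattice has spacing $\delta=\vartheta\pi/k$ with a fixed $\vartheta<1$. Its nonzero dual vectors have length at least $2k/\vartheta$, whereas $\|k(\xi-\eta)\|\le2k$. Let $\chi$ be smooth and compactly supported in the cube, with $0\le\chi\le1$. Poisson summation, applied to $\chi(q)e^{\mathrm jk(\xi-\eta)\cdot q}$ uniformly in $\xi,\eta\in\mathbb S$, gives

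$$\delta^{d-1}\sum_{\rm lattice}\chi|v|^2=\int_{\rm layer}\chi|v|^2dq+O(k^{-M})\|v\|^2$$

for every $M$ and every $v$.

Consequently, the operator $I+T$ of the placement dominates $1-o(1)$ times that of the continuous double layer with density $\chi\rho$, where one cutoff is used on each cube. By (31), $\limsup V_k\le\operatorname{avg}R_{\chi\rho}$. Letting $\chi\to1$ on the cubes and using (18) proves (10). □

## Appendix D
## Proof of Theorem 2

For the lower bounds, take $\alpha_n=h(1-|n|/L)_+$ with $h>0$ and an integer $L\ge1$. The term of (6) at bounce $n$ is

$$\frac{\rho(q_n)}{c_n}\Big[\cos(\tau c_n)(\Delta\alpha_n)^2+\big(1-\cos(\tau c_n)\big)(\alpha_{n-1}^2+\alpha_n^2)\Big]\le\frac{\rho(q_n)}{c_n}\,h^2(L^{-2}+\tau^2).$$

Only $2L$ bounces contribute. By (5), for every feasible $\rho$, the right side of (24) is at least

$$2h-Ch^2\Big[L\big(1+s(\tau^2+f)\big)+\frac sL\Big].$$

Choose $L=\big\lceil\sqrt{(1+s)/(1+s(\tau^2+f))}\,\big\rceil$. The square root is at least $1/2$, so rounding costs only a constant factor. Optimizing $h$ gives (12). With $f=0$, the same calculation and (7) give the lower bound in (11).

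For the upper bound, take $\rho\equiv s$. The term at bounce $n$ is

$$\frac s{c_n}\Big[\cos^2\frac{\tau c_n}2\,(\Delta a_n)^2+\sin^2\frac{\tau c_n}2\,(a_{n-1}+a_n)^2\Big]\ge\frac s2(\Delta a_n)^2+\frac{s\tau^2c_n}{\pi^2}(a_{n-1}+a_n)^2.$$

Suppose that $Q_\rho(a)=1$. Then $|a_n-a_0|\le\sqrt{2L/s}$ for $0\le n\le L$. Some $n\in[1,L]$ has $a_n^2\le1/L$. If $\tau>0$, some $n\in[1,L]$ also has

$$\Big(\frac{a_{n-1}+a_n}2\Big)^2\le\frac{\pi^2}{4s\tau^2\sum_{j=1}^Lc_j}.$$

Put $H_L=L^{-1}\sum_{j=1}^L1/c_j\ge1$. The Cauchy–Schwarz inequality gives $1/\sum c_j\le H_L/L$. Combining these bounds on $a_0$, we obtain

$$R_\rho\le\frac{4L}s+\frac{7H_L}{L(1+s\tau^2)}.\tag{32}$$

By (5), $\operatorname{avg}H_L\le C$. For $s\ge1$, choose $L=\big\lceil\sqrt{s/(1+s\tau^2)}\,\big\rceil$. For $s<1$, use $R_\rho\le1$. □

## Appendix E
## Proof of Theorem 3

### A. Averages and Normalization

Let $\ell$ be the length of the part of a chord that lies in $\mathcal E$. For functions of the chord, $\operatorname{avg}\varphi=|\mathcal E|^{-1}\int\ell\varphi\,dm$.

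Under (U), a bounded invariant function is a function $h(\xi)$. It is unchanged by each reflection and hence by $G$. Conversely, every $G$-invariant function of $\xi$ is invariant. For such $h$, and any integrable $w$ with mean $\bar w_i$ on $F_i$, integration gives

$$\int h\,dm=\frac{|\partial\Omega|}2\int\beta_0h\,d\sigma,\qquad\int\ell h\,dm=|\mathcal E|\int h\,d\sigma,$$

$$\int w(q)\,c\,h\,dm=\frac{|\partial\Omega|}2\sum_i\bar w_i\int\beta_ih\,d\sigma.\tag{33}$$

By Birkhoff's theorem, the averages per bounce along almost every trajectory, in both time directions, are therefore

$$\langle c\,1_{F_i}\rangle=\frac{\beta_i}{\beta_0},\qquad\langle\ell\rangle=\frac{2|\mathcal E|}{|\partial\Omega|\,\beta_0}.\tag{34}$$

Since the normals span $\mathbb R^d$, we have $C^{-1}\le\sum\beta_i\le\beta_0\le1$.

Put $\theta=1/(1+s\tau^2)$ and $L=\sqrt{s\theta}$. Then $L\to\infty$. For $\rho=sw$, we have $\theta Q_\rho=(1+O(\tau^2))\tilde Q_w$ uniformly, where

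$$\tilde Q_w(a)=\theta\sum_na_n^2+\sum_nw(q_n)\Big[\frac{L^2}{c_n}(\Delta a_n)^2+\frac{1-\theta}2\,c_n(a_{n-1}^2+a_n^2)\Big].\tag{35}$$

Let $\tilde R_w$ be the corresponding resistance, so that $R_\rho=(1+O(\tau^2))\theta\tilde R_w$. For $w$ constant on each wall, define

$$Z=\sum_i\frac{\beta_i}{\beta_0w_i},\qquad Y=\theta+(1-\theta)\sum_i\frac{\beta_iw_i}{\beta_0},\qquad\psi(w)=\frac12\int\sqrt{Z/Y}\,d\sigma.$$

Then $\Psi=(\theta/L)\min\psi$.

On the constraint set, $\psi\to\infty$ as any $w_i\to0$, uniformly in $\theta\in[0,1]$. Passing to a subsequence, we may thus assume that $\theta$ converges and that the minimizers converge to a positive minimizer $w^\circ$ of the limiting $\psi$. Replacing the minimizers by $w^\circ$ changes the resistance by a factor $1+o(1)$.

From now on, $Z$, $Y$, and $\psi$ refer to $w^\circ$ and the limiting $\theta$. Put

$$\gamma=\sqrt{ZY},\qquad W=\tfrac12\sqrt{Z/Y},\qquad z_n=c_n/w^\circ(q_n).$$

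The functions $Z,Y,\gamma,W$ are invariant and are bounded above and away from zero. It remains to prove

$$\limsup L\operatorname{avg}\tilde R_{w^\circ}\le\int W\,d\sigma\le\liminf\ \inf_wL\operatorname{avg}\tilde R_w,\tag{36}$$

where the infimum is over all densities of mean at most 1.

### B. Upper Bound

Write $\tilde Q_{w^\circ}=\sum y_na_n^2+L^2\sum(\Delta a_n)^2/z_n$. The positive sequences $y_n$ and $z_n$ are bounded, and by (34) their limiting averages are $Y$ and $Z$.

Let $u_n$ be proportional to $y_ne^{-\gamma|n|/L}$, with $\sum u_n=1$. Put $i_n=\sum_{j\ge n}u_j$ for $n\ge1$, and $i_n=-\sum_{j<n}u_j$ for $n\le0$. Then $a_0=\sum u_na_n-\sum i_n\Delta a_n$. The Cauchy–Schwarz inequality gives

$$\tilde R_{w^\circ}\le\sum_n\frac{u_n^2}{y_n}+\frac1{L^2}\sum_nz_ni_n^2.$$

Along almost every trajectory, the normalizing sum for $u_n$ is asymptotic to $2YL/\gamma$. Also, $|i_n|=\frac12e^{-\gamma|n|/L}+o(1)$ uniformly in $n$, and $i_n=O(e^{-\gamma|n|/L})$. Hence

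$$\limsup L\tilde R_{w^\circ}\le\frac\gamma{4Y}+\frac Z{4\gamma}=W.$$

Since $w^\circ$ is bounded below, (32) gives $L\tilde R_{w^\circ}\le C(1+H_{\lceil L\rceil})$. These majorants converge in $L^1(m)$ by the ergodic theorem, because $1/c$ is integrable. They are therefore uniformly integrable, and the first inequality in (36) follows.

### C. Lower Bound

We use test sequences that do not depend on the competing density $w$. Fix a small $\varepsilon>0$. Define $S_n$ by $S_0=0$ and $\Delta S_n=z_n$. Choose $M\ge1$ such that $\gamma(M-1/Z)\ge\log(1/\varepsilon)$ for all directions.

Call a starting chord *good* if, for all $|n|\le3ML$, we have $|S_n-Zn|\le\varepsilon L$, and the corresponding signed partial sums of $\ell$ are within $\varepsilon L$ of $n\langle\ell\rangle$. By Birkhoff's theorem, the measure of the other chords tends to zero. Put $a=0$ on those chords. On good chords, put

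$$a_n=\frac WL\Big(e^{-\gamma|S_n|/(ZL)}-\varepsilon\Big)_+.$$

This sequence vanishes for $|n|\ge ML$. For large $L$,

$$a_{n-1},\,a_n\le(1+O(\varepsilon))\frac WLe^{-\gamma|n|/L},\qquad|\Delta a_n|\le(1+O(\varepsilon))\frac{W\gamma z_n}{ZL^2}e^{-\gamma|n|/L}.\tag{37}$$

Here and below, the implied constants do not depend on $M$ or $w$. In particular,

$$L\operatorname{avg}\Big\{2a_0-\theta\sum a_n^2\Big\}\ge\int\Big(2W-\frac{\theta W^2}\gamma\Big)d\sigma-O(\varepsilon)-o(1).\tag{38}$$

By (37), the term of (35) at bounce $n$ is at most

$$(1+O(\varepsilon))\,\frac{W^2}{L^2}\,w(q_n)c_n\Big[\frac{\gamma^2}{Z^2w^\circ(q_n)^2}+1-\theta\Big]e^{-2\gamma|n|/L}.$$

Multiply by $\ell$, integrate with respect to $m$, and use invariance to shift bounce $n$ to bounce 0. Summation over $n$ produces the factor

$$\sum_{|n|\le ML+1}\ell_{-n}\,1_{\{\text{chord }-n\text{ is good}\}}\,e^{-2\gamma|n|/L},\tag{39}$$

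where $\ell_j$ is the value of $\ell$ on chord $j$.

If (39) is nonzero, one of these chords is good. The sum of $\ell_j$ over every subinterval of this window is then within $2\varepsilon L$ of its length times $\langle\ell\rangle$. Summation by parts bounds (39) by $(1+O(\varepsilon))L\langle\ell\rangle/\gamma$. This bound holds pointwise, so it applies however concentrated $w$ may be.

By (33) and (34), $L$ times the average of the second sum in (35) is at most $1+O(\varepsilon)+o(1)$ times

$$\sum_i\bar w_i\int\frac{\beta_i}{\beta_0}\,\frac{W^2}\gamma\Big[\frac{\gamma^2}{Z^2(w_i^\circ)^2}+1-\theta\Big]d\sigma=-\nabla\psi(w^\circ)\cdot\bar w.\tag{40}$$

Here $\theta$ takes its limiting value. The equality follows by differentiating $\psi$ and using $W^2\gamma/Z^2=1/(4\sqrt{ZY})$ and $W^2/\gamma=Z^{1/2}Y^{-3/2}/4$.

At the minimizer, $-\partial_i\psi(w^\circ)$ is a common positive multiple of $|F_i|$. Since $\sum|F_i|\bar w_i\le|\partial\Omega|$, (40) is at most

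$$-\nabla\psi(w^\circ)\cdot w^\circ=\int\Big(W-\frac{\theta W^2}\gamma\Big)d\sigma.\tag{41}$$

Subtracting (41) from (38) gives $L\operatorname{avg}\tilde R_w\ge\int W\,d\sigma-O(\varepsilon)-o(1)$, uniformly in $w$. Letting $\varepsilon\to0$ proves (36). □
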